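\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Frequency Ceilings and Fast Rhythms in Neural Mass Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\hrule
\tableofcontents
\vspace{.7cm}
\hrule
\vspace{.7cm}

\section*{Abstract}
{\bf
Jansen and Rit's model of a cortical column is believed, from simulations, to be unable to generate the fast activity recorded at the onset of seizures. We prove that with its standard time constants and a constant input, every periodic orbit of the model has a frequency below 30 Hz, for all connectivities, synaptic gains and nondecreasing firing-rate functions. The bound also holds for any number of columns coupled without delay through a symmetric positive semidefinite matrix. In the same setting, every nontrivial stationary regime, periodic or not, has power at nonzero frequencies below 56 Hz. A frequency ceiling independent of the gains exists if and only if inhibition is not faster than excitation. We then consider all circuits with second-order synapses whose populations are reciprocally connected along a tree, with or without self-connections. For synaptic rates outside a finite union of hyperplanes, we decide by a linear program whether there is a ceiling valid for all gains and all nondecreasing firing-rate functions. The results concern all periodic orbits, and the fast orbits we construct are not claimed to be stable.
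}

\section{Introduction}
Rhythms of the electroencephalogram (EEG) are classified by their frequency, from the delta waves of deep sleep to the gamma band, which begins at about 30 Hz. In temporal lobe epilepsy, fast oscillations often mark the beginning of a seizure. Since epilepsy is associated with changes of excitability and connectivity, one would like to know whether such changes alone can turn a slow rhythm into a fast one, or whether a different kind of synapse is needed.

Neural mass models make this question precise. The model of Jansen and Rit \cite{jansen-rit} couples pyramidal cells with excitatory and slow inhibitory interneurons. Its bifurcations were computed by Grimbert and Faugeras \cite{grimbert-faugeras} and then, in several planes of parameters, by Touboul and Faugeras \cite{touboul-faugeras}, whose paper is our starting point; see also \cite{spiegler,mahdi}. The diagrams of \cite{touboul-faugeras} change considerably under small variations of the connectivity, yet their cycles never go beyond the alpha band. That paper names the lack of fast activity as the reason for the fast inhibitory population introduced by Wendling and colleagues \cite{wendling}. Other authors have changed the synaptic kinetics \cite{david-friston} or added recurrent inhibition \cite{moran}.

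To our knowledge this limitation has not been proved. A linear phase condition gives the frequency at the onset of oscillations, as in the work of Brunel and Wang \cite{brunel-wang}, but says nothing about cycles of large amplitude. Continuation explores a bounded set of parameters and may miss isolated branches. Yorke's theorem \cite{yorke} bounds periods from below by $2\pi$ over the Lipschitz constant of the vector field, so it degenerates as the gains grow. Its recent computational refinements \cite{parker-goluskin} apply to a given vector field.

The aim of this paper is to obtain bounds that depend only on the synaptic time constants. We call them \emph{frequency ceilings}. With a constant input and the standard time constants, we show that Jansen and Rit's model has no cycle in the gamma band (theorem \ref{thm:gamma}), and we obtain a weaker bound for aperiodic activity (theorem \ref{thm:spectrum}). The ceiling disappears as soon as inhibition is faster than excitation (theorem \ref{thm:delay}). This threshold is a case of a general criterion for circuits reciprocally connected along a tree, which is necessary and sufficient for generic synaptic rates (theorem \ref{thm:tree}).

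The only property of the sigmoids used for the ceilings is their monotonicity. It enters through the correlation inequalities behind the multipliers of Popov, O'Shea, and Zames and Falb \cite{oshea,zames-falb}. The idea of excluding periodic solutions by frequency-domain inequalities goes back to Garber \cite{garber}; see \cite{leonov}. The difficulty here is that the model has three nonlinearities of unrestricted slope, placed two by two in series on loops of opposite signs. We deal with it by finding a single operator which factors through an admissible multiplier for each of the three populations.

\section{Neural mass models}
We write $D=d/dt$. A \emph{rate function} is a nondecreasing $C^1$ function on $\R$. External inputs are constant throughout.

\subsection{Jansen and Rit's model}

\paragraph{Equations of the model}
Let $a$ and $b$ be the decay rates of the excitatory and inhibitory postsynaptic potentials. Their standard values are $a=100\,s^{-1}$ and $b=50\,s^{-1}$. We use the dimensionless form of \cite{touboul-faugeras}, where the unit of time is $1/a$ and $d=b/a$ is called the delay ratio:
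\begin{equation}\label{eq:JR}
\begin{cases}
(D+1)^2y=f(X),\\
(D+1)^2v=g(y),\\
(D+d)^2w=h(y).
\end{cases}
\end{equation}
For a single column the EEG signal is $X=v-w$. A period $T$ corresponds to the physical frequency $a/T$, so 30 Hz corresponds to $T=10/3$.

\paragraph{Firing rates}
In the original model, with $S(x)=1/(1+k_0e^{-x})$,
\begin{equation}\label{eq:logistic}
f(X)=jS(X),\qquad g(y)=P+\alpha_2jS(\alpha_1y),\qquad h(y)=d\alpha_4GjS(\alpha_3y).
\end{equation}
Here $j>0$ is the total connectivity, the $\alpha_l>0$ are the relative connectivities, $G>0$ is the ratio of synaptic amplitudes, $k_0>0$ sets the threshold and $P\in\R$ is the input. Unless otherwise stated, $f,g,h$ are arbitrary rate functions, which covers all values of these parameters.

\paragraph{Networks of columns}
Consider $N$ columns with the same time constants and possibly different rate functions. If the pyramidal cells of column $m$ project to those of column $l$ with the excitatory kinetics and the weight $C_{lm}$, they add $C_{lm}y_m$ to $X_l$. The network is therefore described by \eqref{eq:JR}, read componentwise in $\R^N$, and
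\begin{equation}\label{eq:net}
X=v-w+Cy.
\end{equation}
In section \ref{sec:JR} we assume that $C$ is \emph{symmetric and positive semidefinite}. This includes the single column ($N=1$, $C=0$), a column with direct pyramidal self-excitation, and weights given by a Gaussian or exponential function of Euclidean distance, diagonal included.

\paragraph{Stationary regimes}
A \emph{stationary regime} is a stationary random process whose paths are solutions on $\R$, bounded by a common constant. Equivalently, it is a compactly supported invariant probability measure of the flow. It is \emph{trivial} if almost all its paths are constant. A periodic solution with a uniformly distributed phase is a stationary regime, and every quasiperiodic or chaotic attractor carries one.

For jointly stationary signals we write $\langle u,z\rangle=\E[u(0)\cdot z(0)]$. In the periodic case this is the mean over a period. The adjoint of $D$ is $-D$, and the adjoint of a time shift is the opposite shift.

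\subsection{Reciprocal circuits}\label{ssec:circuits}
A \emph{tree circuit} has populations $l=1,\dots,N$, each excitatory ($\epsilon_l=1$) or inhibitory ($\epsilon_l=-1$). Its set of links $\mathcal E$ consists of the edges $\{l,m\}$ of a tree on the populations and of any set of loops $\{l\}$. We write $l\sim m$ if $\{l,m\}\in\mathcal E$. The equations are
\begin{equation}\label{eq:tree}
u_l=P_l+\sum_{m\sim l}V_{lm},\qquad (D+a_{lm})(D+b_{lm})V_{lm}=\epsilon_mJ_{lm}S_m(u_m),
\end{equation}
with synaptic rates $a_{lm},b_{lm}>0$, weights $J_{lm}>0$ and rate functions $S_m$. No symmetry of the rates or of the weights is assumed. A column of Jansen and Rit is a tree circuit with three populations.

\section{Frequency of the rhythms in Jansen and Rit's model}\label{sec:JR}

\subsection{A balance law}
To a stationary regime of \eqref{eq:JR}, \eqref{eq:net} we attach three bounded continuous functions of the lag $t$:
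\begin{gather*}
c_f(t)=\langle X-X(\cdot+t),f(X)\rangle,\\
c_g(t)=\langle y-y(\cdot+t),g(y)\rangle,\qquad c_h(t)=\langle y-y(\cdot+t),h(y)\rangle .
\end{gather*}
The following lemma is the stationary form of the classical inequalities of \cite{oshea,zames-falb}.

\begin{lemma}\label{lem:mono}
The functions $c_f,c_g,c_h$ are nonnegative, and
\[
\langle DX,f(X)\rangle=\langle Dy,g(y)\rangle=\langle Dy,h(y)\rangle=0 .
\]
If $c_f$ vanishes on an interval $(0,\delta)$, the regime is trivial.
\end{lemma}

\begin{proof}
Let $u$ be a scalar component of $X$ or $y$, let $\varphi$ be a rate function and $\Phi$ a primitive of $\varphi$. Since $\E\,\Phi(u(t))$ does not depend on $t$, we have $\langle Du,\varphi(u)\rangle=0$ and
\[
\langle u-u(\cdot+t),\varphi(u)\rangle=\E\int_{u(0)}^{u(t)}\big(\varphi(x)-\varphi(u(0))\big)\,dx\ge0 .
\]
Equality forces $\varphi(u(t))=\varphi(u(0))$ almost surely. So if $c_f=0$ on $(0,\delta)$, then $f(X)$ is constant in time. A bounded solution on $\R$ of a stable linear equation with a constant right-hand side is constant. Hence $y$ is constant, and then so are $v$ and $w$.
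\end{proof}

The equations of the model impose linear relations between these three functions.

\begin{lemma}\label{lem:balance}
Let $Q(s)$ be the sum of a real cubic polynomial and a real multiple of $e^{Ls}$, $L\in\R$. Assume that on the imaginary axis $\re Q\le0$ and
\begin{equation}\label{eq:factor}
\begin{aligned}
Q(s)/(1-s)^2&=s+\int_\R k_f(t)(1-e^{st})\,dt,\\
Q(s)/(1+s)^2&=s-\int_\R k_g(t)(1-e^{-st})\,dt,\\
Q(s)/(d+s)^2&=s+\int_\R k_h(t)(1-e^{-st})\,dt,
\end{aligned}
\end{equation}
with real integrable kernels $k_f,k_g,k_h$. Then every stationary regime satisfies
\begin{equation}\label{eq:balance}
\int_\R\big(k_fc_f+k_gc_g+k_hc_h\big)\,dt\le0 .
\end{equation}
Suppose in addition that the periodized kernels $K_\bullet(t)=\sum_{n\in\mathbb Z}k_\bullet(t+nT)$ are nonnegative on $(0,T)$, and that $K_f>0$ on some interval $(0,\delta)$. Then every $T$-periodic solution is constant.
\end{lemma}

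\begin{proof}
The signals $y,v,w,X$ have three bounded derivatives, and by the spectral representation of stationary processes we may replace $s$ by $D$ in \eqref{eq:factor}. The adjoint of $(1-D)^2$ is $(1+D)^2$. The first line of \eqref{eq:factor} and lemma \ref{lem:mono} therefore give
\[
\langle Q(D)X,y\rangle=\Big\langle DX+\int k_f(t)\big(X-X(\cdot+t)\big)dt,\;f(X)\Big\rangle=\int k_fc_f .
\]
The second line gives
\[
\langle Q(D)v,y\rangle=\langle D[g(y)],y\rangle-\int k_g(t)\,\langle g(y)-g(y(\cdot-t)),y\rangle\,dt=-\int k_gc_g ,
\]
and the third gives $\langle Q(D)w,y\rangle=\int k_hc_h$ in the same way. By \eqref{eq:net}, the left-hand side of \eqref{eq:balance} equals $\langle Q(D)z,z\rangle$, where $z=C^{1/2}y$. This is the integral of $\re Q(i\omega)$ against the power spectrum of $z$, so it is nonpositive.

For a $T$-periodic solution, \eqref{eq:balance} reads $\int_0^T(K_fc_f+K_gc_g+K_hc_h)\le0$. All three terms are nonnegative, so $c_f=0$ on $(0,\delta)$ and lemma \ref{lem:mono} applies.
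\end{proof}

\subsection{A ceiling for slow inhibition}
Set
\[
L_d=\frac32+\frac1{1+d},\qquad \Theta_\gamma(T)=\frac{T}{1-e^{-\gamma T}} .
\]
The function $\Theta_1$ increases from $1$ to $\infty$, and we define $T_d$ by $\Theta_1(T_d)=L_d$. Since $\Theta_1(1.59)<2$ and $\Theta_1(1.8)<13/6$, we have
\begin{equation}\label{eq:Td}
T_d>1.59\quad\text{for }d\le1,\qquad T_d>1.8\quad\text{for }d\le\tfrac12 .
\end{equation}

\begin{proposition}\label{prop:first}
If $0<d\le1$, every periodic solution of period $T<T_d$ is constant.
\end{proposition}

\begin{proof}
Take $Q(s)=s(s+1)(s+d)$, so that $\re Q(i\omega)=-(1+d)\omega^2$. Partial fractions give \eqref{eq:factor} with kernels which vanish for $t<0$ and are given for $t>0$ by
\begin{equation}\label{eq:simple}
k_f=2(1+d)(L_d-t)e^{-t},\qquad k_g=(1-d)e^{-t},\qquad k_h=d(1-d)e^{-dt}.
\end{equation}
The last two are nonnegative because $d\le 1$. On $(0,T)$,
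\[
K_f(t)=\frac{2(1+d)e^{-t}}{1-e^{-T}}\big(L_d-\Theta_1(T)+T-t\big)>0 ,
\]
and lemma \ref{lem:balance} applies.
\end{proof}

\subsection{Absence of gamma cycles}
What limits proposition \ref{prop:first} is the negative tail of $k_f$. We now cut this tail off. The two other kernels then change sign, but their periodizations stay nonnegative over a much longer range of periods.

\begin{theorem}\label{thm:gamma}
Let $0<d\le1/2$ and let $C$ be symmetric and positive semidefinite. For all rate functions, every nonconstant periodic solution of \eqref{eq:JR}, \eqref{eq:net} has period $T>10/3$. In particular, for $a=100\,s^{-1}$, $b\le50\,s^{-1}$ and a constant input, every cycle of Jansen and Rit's model has a frequency below $30$ Hz, whatever the other parameters.
\end{theorem}

\begin{proof}
By proposition \ref{prop:first} and \eqref{eq:Td} we may assume $1.8\le T\le10/3$. We cover this range with the three intervals $[T_-,T_+]$ of table \ref{tab:cert}. On each of them we use the constants $L$ and $\kappa$ of the table, which satisfy $L\le T_-$, and the function
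\[
Q(s)=s^3+p_2s^2+p_1s+\kappa(1-e^{Ls}),
\]
\[
p_2=\kappa+\kappa(L-1)e^L-2,\qquad p_1=1-2\kappa+\kappa(2-L)e^L .
\]
These coefficients are chosen so that $Q(1)=Q'(1)=0$. Note also that $Q(0)=0$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|r|r|r|}
\hline
$[T_-,T_+]$ & $[1.8,\,2]$ & $[2,\,2.8]$ & $[2.8,\,10/3]$\\
$L$ & $1.8$ & $2$ & $2.1$\\
$\kappa$ & $0.63$ & $0.42$ & $0.35$\\
\hline
$p_2$ & $1.6790$ & $1.5234$ & $1.4940$\\
$p_1$ & $0.5023$ & $0.1600$ & $0.0142$\\
$Q(-1)$ & $0.7026$ & $0.7266$ & $0.7869$\\
$Q'(-1)$ & $-0.0432$ & $-0.0005$ & $-0.0638$\\
$3-2p_2+p_1$ & $0.1442$ & $0.1132$ & $0.0262$\\
$F(T_+)$ & $0.0602$ & $0.0265$ & $0.0083$\\
$\beta(0)$ & $0.6317$ & $0.6800$ & $0.7208$\\
$\beta(1/2)$ & $0.8350$ & $0.8827$ & $0.9378$\\
$\beta'(1/2)$ & $0.1057$ & $0.0795$ & $0.0983$\\
$\Psi(1/2,T_-)$ & $0.5874$ & $0.1116$ & $0.0506$\\
\hline
\end{tabular}
\end{center}
\caption{Constants in the proof of theorem \ref{thm:gamma}. The first three rows are exact. The others are values of the elementary expressions defined in the proof, rounded to four decimals.}
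\label{tab:cert}
\end{table}

\emph{Step 1: the three kernels.} Let $Q_0(s)=Q(s)+\kappa e^{Ls}$, a monic cubic. We have
\[
\int_0^L(L-t)e^{L-t}e^{st}\,dt=\frac{e^{Ls}-e^L\big(1+L(s-1)\big)}{(s-1)^2},
\]
and $Q_0(s)-\kappa e^L(1+L(s-1))$ is divisible by $(s-1)^2$. Hence the first line of \eqref{eq:factor} holds with
\[
k_f(t)=\kappa(L-t)e^{L-t}\,\mathbf 1_{(0,L)}(t).
\]
Indeed the two sides differ by a constant, and both vanish at $s=0$. Thus $K_f\ge0$, and $K_f>0$ on $(0,L)$.

For $\gamma>0$ put
\[
k_\gamma(t)=\big(Q_0'(-\gamma)+tQ_0(-\gamma)\big)e^{-\gamma t}\,\mathbf 1_{t>0}-\kappa\,(t+L)_+\,e^{-\gamma(t+L)} .
\]
The two-sided Laplace transforms of the two terms are the polar part of $Q_0(s)/(s+\gamma)^2$ and $-\kappa e^{Ls}/(s+\gamma)^2$. Using $Q(0)=0$ again,
\[
Q(s)/(s+\gamma)^2=s-\int k_\gamma(t)(1-e^{-st})\,dt .
\]
So $k_g=k_1$ and $k_h=-k_d$. For $t>0$ we have $k_\gamma(t)=(Q'(-\gamma)+tQ(-\gamma))e^{-\gamma t}$.

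Let $K_\gamma$ be the periodization of $k_\gamma$, and $R_\gamma(t)=(1-e^{-\gamma T})e^{\gamma t}K_\gamma(t)$. Since $L\le T$, summing the series gives, for $0<t<T$,
\begin{multline}\label{eq:R}
R_\gamma(t)=Q'(-\gamma)+Q(-\gamma)\big(t-T+\Theta_\gamma(T)\big)\\
-\kappa e^{-\gamma L}(e^{\gamma T}-1)\,(t-T+L)_+ .
\end{multline}
This function extends to a concave function on $[0,T]$, affine on each side of $T-L$. It remains to prove that $R_1\ge0$, that $R_d\le0$, and that $\re Q(i\omega)\le0$.

\emph{Step 2: the excitatory kernel.} By concavity it suffices to examine the endpoints. At the right endpoint,
\[
K_1(T-)=F(T):=\sum_{n\ge1}k_1(nT)-\kappa Le^{-L}
=\frac{Q'(-1)+Q(-1)\Theta_1(T)}{e^T-1}-\kappa Le^{-L}.
\]
The kernel $k_1$ decreases for $t\ge1-Q'(-1)/Q(-1)$, and in particular for $t\ge1.1$. Hence $F(T)\ge F(T_+)>0$. The only discontinuity of $k_1$ is a jump of size $Q_0'(-1)$ at the origin, so
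\[
K_1(0+)=K_1(T-)+3-2p_2+p_1>0 .
\]

\emph{Step 3: the sign of $\re Q$.} Define
\[
\beta(d)=\frac{Q(-d)}{d}=-d^2+p_2d-p_1+\kappa\int_0^Le^{-d\tau}d\tau .
\]
For $d\ge0$ we have $\beta''(d)\le-2+\kappa L^3/3<-0.77$. With the table, this gives
\begin{equation}\label{eq:beta}
\beta'>0.07\quad\text{and}\quad0<\beta<0.94\qquad\text{on }[0,\tfrac12].
\end{equation}
Since $\beta'(0)=p_2-\kappa L^2/2$, we obtain
\[
\re Q(i\omega)=-p_2\omega^2+\kappa(1-\cos L\omega)\le-\beta'(0)\,\omega^2\le0 .
\]

\emph{Step 4: the inhibitory kernel.} As $Q(-d)>0$, the function $R_d$ increases on $[0,T-L]$. It is therefore enough to bound $R_d(T-L)$ and $R_d(T)$. The inequality $\coth x\le1/x+x/3$ for $x>0$ gives
\[
\Theta_d(T)\le\frac1d+\theta,\qquad\theta=\theta(d,T):=\frac T2+\frac{dT^2}{12}.
\]
Substituting $Q(-d)=d\beta$ and $Q'(-d)=-\beta-d\beta'$ in \eqref{eq:R}, we find
\[
R_d(T-L)\le-d\,\big(\beta'-\beta\,(\theta-L)\big),\qquad R_d(T)\le-d\,\Psi(d,T),
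\]
where
\[
\Psi(d,T)=\beta'(d)-\beta(d)\,\theta(d,T)+\kappa L\int_{-L}^{T-L}e^{d\tau}d\tau .
\]
In the three cases $\theta-L\le\theta(\frac12,T_+)-L<0.03$, so $R_d(T-L)<0$ by \eqref{eq:beta}.

We finally show that $\Psi(d,T)\ge\Psi(\frac12,T_-)$. In the three cases $L\ge1.8$, $0\le T-L\le1.24$ and $0.735\le\kappa L\le1.134$. Since $\tau e^{d\tau}$ is nondecreasing in $d$,
\[
\int_{-L}^{T-L}\tau e^{d\tau}d\tau\le\int_{-1.8}^{1.24}\tau e^{\tau/2}d\tau<0.27 .
\]
The product $\beta\theta$ increases with $d$, so $\partial_d\Psi<-0.77+1.134\times0.27<0$. Moreover
\[
\partial_T\Psi(\tfrac12,T)=\kappa Le^{(T-L)/2}-\beta(\tfrac12)\Big(\frac12+\frac T{12}\Big)\ge0.735-0.94\times\frac79>0 .
\]
Thus $\Psi(d,T)\ge\Psi(\frac12,T_-)>0$, and $R_d(T)<0$. All the hypotheses of lemma \ref{lem:balance} hold, so every $T$-periodic solution is constant.
\end{proof}

\subsection{Aperiodic activity}
A bound on periods does not exclude a fast oscillation which is modulated or chaotic. For such regimes we prove that a fixed high-pass part of the EEG signal is always negatively correlated with the pyramidal firing rate. The signal itself is positively correlated with that rate, so it must contain a slower component.

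\begin{theorem}\label{thm:spectrum}
Let $0<d\le1$ and $0<T<T_d$. There is an integrable kernel $\Lambda$, depending only on $d$ and $T$, with $\int\Lambda=1$ and with Fourier transform vanishing for $|\omega|\ge2\pi/T$, which has the following property. For all rate functions and all symmetric positive semidefinite $C$, every nontrivial stationary regime of \eqref{eq:JR}, \eqref{eq:net} satisfies
\begin{equation}\label{eq:highpass}
\langle X-\Lambda*X,\,f(X)\rangle<0 .
\end{equation}
Consequently the power spectrum of $X$, summed over the columns, gives positive mass to $\{0<|\omega|<2\pi/T\}$. With the standard time constants there is always power at nonzero frequencies below $56$ Hz.
\end{theorem}

\begin{proof}
Let $k(t)=(L_d-t)e^{-t}\mathbf 1_{t>0}$. By \eqref{eq:balance} and \eqref{eq:simple}, $\int kc_f\le0$. Lemma \ref{lem:minorant} of the appendix provides an integrable function $\ell$ with $\ell<k$ almost everywhere and $\int\ell>0$, whose Fourier transform vanishes for $|\omega|\ge2\pi/T$. The function $c_f$ is continuous, nonnegative and not identically zero, so $\int\ell c_f<0$. This is \eqref{eq:highpass} for $\Lambda(t)=\ell(-t)/\int\ell$.

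Suppose that $X$ has no power in $\{0<|\omega|<2\pi/T\}$. Then $\Lambda*X$ is the spectral component of $X$ at frequency zero, which is the mean-square limit of its time averages. The left-hand side of \eqref{eq:highpass} equals $\lim_{r\to\infty}r^{-1}\int_0^rc_f\ge0$, a contradiction. The last statement follows by taking $T=1.8$.
\end{proof}

\section{Influence of other parameters in Jansen and Rit's model}

\subsection{Effect of the delay ratio $d$}
We now show that the condition $d\le1$ cannot be improved, even for the original sigmoid. Let $I_d=(0,\sqrt d)$ if $d<1$, and $I_d=(\sqrt d,\infty)$ if $d>1$.

\begin{theorem}\label{thm:delay}
Consider a single column with the rate functions \eqref{eq:logistic}. Let $d\ne1$, and fix $j,G,k_0,\alpha_1,\alpha_3>0$. For every $\omega\in I_d$ there are $\alpha_2,\alpha_4>0$ and $P\in\R$ for which the model has a periodic solution of least period $2\pi/\omega$.

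Hence, for given $a$ and $b$, the frequencies of the cycles of Jansen and Rit's model are bounded independently of the other parameters if and only if $b\le a$.
\end{theorem}

\begin{proof}
Fix $\bar X\in\R$ and let $\bar y=f(\bar X)$. The loop gains $G_e=f'(\bar X)g'(\bar y)$ and $G_i=f'(\bar X)h'(\bar y)$ are fixed positive multiples of $\alpha_2$ and $\alpha_4$. The characteristic function of the linearized equations is
\[
\chi(s)=1-\frac{G_e}{(1+s)^4}+\frac{G_i}{(1+s)^2(d+s)^2}.
\]
Put $A=G_e/(1+\omega^2)^2$ and $B=G_i/(d^2+\omega^2)^2$. The equation $\chi(i\omega)=0$ reads
\[
(1+i\omega)^2=A(1-i\omega)^2-B(d-i\omega)^2 .
\]
For $\omega>0$ and $d\ne1$ this is a nonsingular real linear system, with solution
\[
A=\frac{(1+d)(d-\omega^2)}{(1-d)(d+\omega^2)},\qquad B=\frac{2(1-\omega^2)}{(1-d)(d+\omega^2)} .
\]
Both numbers are positive exactly when $\omega\in I_d$. Furthermore
\[
\frac{G_e}{G_i}=\frac{1+d}2\cdot\frac{d-\omega^2}{1-\omega^2}\cdot\Big(\frac{1+\omega^2}{d^2+\omega^2}\Big)^2 .
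\]
On $I_d$ the last two factors are positive. Both decrease strictly if $d<1$, and both increase strictly if $d>1$. So for the gains attached to $\omega\in I_d$ we have $\chi(in\omega)\ne0$ for all $n\ge2$.

The $2\pi/\omega$-periodic solutions are the fixed points of
\[
\mathcal N(X)=(D+1)^{-2}g(y)-(D+d)^{-2}h(y),\qquad y=(D+1)^{-2}f(X),
\]
which is a smooth map on continuous periodic functions. A change of $P$ adds a constant to $\mathcal N$. It is thus enough to solve $\Pi(X-\mathcal N(X))=0$, where $\Pi$ subtracts the mean. Write $X=\bar X+\delta z$ with $z=\cos\omega t+\tilde z$, where $\tilde z$ has no harmonics of order $0,\pm1$. After division by $\delta$ the equation becomes
\[
z-\int_0^1\Pi\,\mathcal N'(\bar X+r\delta z)\,z\,dr=0 .
\]
At $\delta=0$ it reads $\chi(D)z=0$, and is solved by $\tilde z=0$ and the gains found above.

At this point the derivative with respect to $\tilde z$ is an injective compact perturbation of the identity on the functions without harmonics $0,\pm1$, so it is invertible there. The derivative with respect to $(\alpha_2,\alpha_4)$ is an isomorphism onto the first harmonics, because the linear system above is nonsingular. The implicit function theorem gives a solution for small $\delta\neq0$. Its first harmonic is nonzero, so its least period is $2\pi/\omega$.

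The last statement follows from the case $d>1$ and from proposition \ref{prop:first}.
\end{proof}

The computation also shows that for $b<a$, every Hopf bifurcation of the column has a frequency below $\sqrt{ab}/2\pi$. This is about $11.25$ Hz for the standard values, in agreement with the alpha cycles found in \cite{grimbert-faugeras,touboul-faugeras}.

The fast inhibitory population of Wendling and Chauvel's model has rate $2a$ in \cite{touboul-faugeras}. When the slow inhibition is removed, that model reduces to \eqref{eq:JR} with $d=2$. Every frequency above $\sqrt2\,a/2\pi\approx22.5$ Hz is then attained by a cycle, for suitable connectivities and input.

\subsection{Effect of the coupling matrix}
The positivity of $C$ cannot be dropped from theorem \ref{thm:gamma}. Take two identical columns with $C_{11}=C_{22}=0$ and $C_{12}=C_{21}=c$. Let the rate functions be affine near a symmetric equilibrium, with $f'=1$. Small antiphase solutions of angular frequency $\omega$ exist as soon as
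\[
(1+i\omega)^2+c=A(1-i\omega)^2-B(d-i\omega)^2 .
\]
For any $\omega>d$ this holds with $A=1$, $B=2/d$ and $c=2(\omega^2-d^2)/d>0$.

\section{Analysis of reciprocal circuits}

\subsection{A criterion for the existence of a ceiling}
Fix the graph, the signs and the synaptic rates of a tree circuit \eqref{eq:tree}. We say that it \emph{has a frequency ceiling} if the periods of its nonconstant periodic solutions are bounded below by a positive constant, uniformly in the weights, the inputs and the rate functions.

Put $\sigma_{lm}=a_{lm}+b_{lm}$. The \emph{total rate} of an edge $e=\{l,m\}$ is $\sigma_e=\sigma_{lm}+\sigma_{ml}$, and that of a loop $e=\{l\}$ is $\sigma_e=\sigma_{ll}$. Define a cone and a linear form by
\[
\K=\Big\{x\in\R^{\mathcal E}:\ x_e\le0\text{ on loops},\ \ \epsilon_l\sum_{e\ni l}x_e\ge0\text{ for all }l\Big\},\qquad
\Delta(x)=\sum_e\sigma_ex_e .
\]
The cone depends only on the graph and the signs. In the proof below, $x_e$ measures the correlation between the populations joined by $e$, and $\Delta(x)=0$ is the balance of damping that a very fast cycle must satisfy.

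\begin{theorem}\label{thm:tree}
Consider a tree circuit.
\begin{enumerate}
\item[(a)] If $\Delta$ does not vanish on $\K\setminus\{0\}$, the circuit has a frequency ceiling.
\item[(b)] If $\Delta$ takes both signs on $\K$, it has none. More precisely, fix rate functions each of which is affine with positive slope on some interval. For every large enough $\omega$ there are weights and inputs for which the circuit has a periodic solution of least period $2\pi/\omega$.
\end{enumerate}
One of the two cases holds unless the synaptic rates belong to a finite union of hyperplanes.
\end{theorem}

\begin{proof}
We will use \emph{induction from the leaves} several times. Once the tree is rooted, a linear relation among quantities attached to the links at a vertex gives the one on the parent edge in terms of the others. For instance, if $x$ vanishes on the loops and $\sum_{e\ni l}x_e=0$ for all $l$, then $x=0$. Thus $\K$ is a pointed polyhedral cone. If neither (a) nor (b) applies, $\Delta$ vanishes on one of its finitely many extreme rays. This proves the last assertion.

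\emph{Proof of (a).} Take a nonconstant solution of period $T=2\pi/\omega$, with $\omega$ large. The constants in the symbols $O(\cdot)$ will depend only on the graph and the synaptic rates. Since the graph is a tree, there are $\rho_l>0$ with $\rho_lJ_{lm}=\rho_mJ_{ml}$. Let $r_l=S_l(u_l)$, and denote Fourier coefficients by hats. For $n\ne0$ and $s=in\omega$, set
\[
Z_l(n)=\rho_l\,\overline{\hat r_l(n)}\,\hat u_l(n),\qquad
\xi_{lm}(n)=\epsilon_l\epsilon_m\rho_lJ_{lm}\,\overline{\hat r_l(n)}\,\hat r_m(n)/s^2 .
\]
Then $\xi_{ml}(n)=\overline{\xi_{lm}(n)}=\xi_{lm}(-n)$ and $\xi_{ll}(n)\le0$. Equation \eqref{eq:tree} gives
\begin{equation}\label{eq:node}
\epsilon_lZ_l(n)=\sum_{m\sim l}H_{lm}(s)\,\xi_{lm}(n),
\end{equation}
where, for some constants $\lambda_{lm}$,
\[
H_{lm}(s)=\frac{s^2}{(s+a_{lm})(s+b_{lm})}=1-\frac{\sigma_{lm}}s+\frac{\lambda_{lm}}{s^2}+O(|s|^{-3}).
\]

All sums over $n$ below run over $n\neq0$ and converge absolutely. By the proof of lemma \ref{lem:mono}, the function
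\[
c_l(t)=\rho_l\langle u_l-u_l(\cdot+t),r_l\rangle=\sum_nZ_l(n)(1-e^{st})
\]
is nonnegative, and $c_l'(0)=0$. Let $\mu_l=\sum_nZ_l(n)\ge0$ be its mean. Then
\begin{equation}\label{eq:Z}
|Z_l(n)|\le\mu_l,\qquad\sum_ns\,Z_l(n)=0,\qquad\Big|\sum_n\frac{Z_l(n)}s\Big|\le\frac{\pi}{\omega}\,\mu_l .
\end{equation}
The last inequality holds because the sum is the mean of $(T/2-t)c_l(t)$ over $(0,T)$.

For $e=\{l,m\}$ put $x_e=\sum_n\xi_{lm}(n)$ and $\eta_{lm}=\sum_n\xi_{lm}(n)/s$. These numbers are real, $x_e$ does not depend on the order of $l$ and $m$, and $\eta_{ml}=-\eta_{lm}$. Let
\[
M=\sum_l\mu_l+\sum_{e\text{ loop}}|x_e| .
\]
If all the $\mu_l$ vanished, the $r_l$ would be constant, and so would the solution. Hence $M>0$.

On loops $|\xi_{ll}(n)|\le M$, since these terms all have the same sign. For large $\omega$ we have $\frac12\le|H_{lm}(s)|\le1$. So \eqref{eq:node}, \eqref{eq:Z} and induction from the leaves give $\xi_{lm}(n)=O(M)$, uniformly in $n$. We now sum \eqref{eq:node} over $n$ with three different weights.

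With the weight $1/s$ we get $\sum_{m\sim l}\eta_{lm}=O(M/\omega)$. As $\eta_{ll}=0$, induction from the leaves gives $\eta_{lm}=O(M/\omega)$.

With the weight $1$ we then get
\begin{equation}\label{eq:cone}
\epsilon_l\sum_{e\ni l}x_e=\mu_l+O(M/\omega).
\end{equation}
In particular $x=O(M)$, again by induction from the leaves.

With the weight $s$ the left-hand side of \eqref{eq:node} sums to zero. We also sum over $l$. The terms $\sum_ns\,\xi_{lm}(n)$ are antisymmetric in $(l,m)$ and cancel, which leaves
\begin{equation}\label{eq:damping}
\Delta(x)=O(M/\omega).
\end{equation}

If there were no ceiling, we could find a sequence of solutions with $\omega\to\infty$ along which $x/M$ converges. By \eqref{eq:cone} and the definition of $M$, the limit is a nonzero point of $\K$. By \eqref{eq:damping}, $\Delta$ vanishes there, contrary to the hypothesis.

\emph{Proof of (b).} We first show that the inequalities defining $\K$ can all be made strict. If not, Gordan's theorem of the alternative gives $\zeta_l,\nu_e\ge0$, not all zero, such that
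\[
\sum_l\zeta_l\epsilon_l\sum_{e\ni l}x_e-\sum_{e\text{ loop}}\nu_ex_e=0\qquad\text{for all }x .
\]
Comparing coefficients, $\zeta_l\epsilon_l=-\zeta_m\epsilon_m$ on edges and $\nu_{\{l\}}=\zeta_l\epsilon_l$ on loops. Since the tree is connected, all the $\zeta_l$ and $\nu_e$ are equal and positive. Every inequality is then an equality on $\K$. So $\K=\{0\}$, contrary to the hypothesis.

The points satisfying the strict inequalities thus form an open convex dense subset of $\K$. The form $\Delta$ takes both signs on this subset, so it vanishes at one of its points $x^*$. There are at least two links and all $\sigma_e$ are positive, so $\ker\Delta$ is not a coordinate hyperplane. We may therefore assume that no coordinate of $x^*$ is zero.

For $x\in\R^{\mathcal E}$ and real antisymmetric $(\eta_{lm})_{l\sim m}$, now define
\[
\xi_{lm}=x_{\{l,m\}}+i\eta_{lm}/\omega,\qquad Z_l=\epsilon_l\sum_{m\sim l}H_{lm}(i\omega)\,\xi_{lm}.
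\]
As $\omega\to\infty$, the linear map $(x,\eta)\mapsto(\omega\epsilon_l\im Z_l)_l$ converges to
\[
(x,\eta)\mapsto\Big(\sum_{m\sim l}\big(\eta_{lm}+\sigma_{lm}x_{\{l,m\}}\big)\Big)_l .
\]
Varying $\eta$ alone produces all the vectors of $\R^N$ with zero sum, and the sum of the components is $\Delta(x)$. The limit map is therefore onto, and its kernel contains a point $(x^*,\eta^*)$. The kernel of a surjective linear map depends continuously on the map. So for all large $\omega$ there is a point $(x,\eta)$, tending to $(x^*,\eta^*)$, at which all the $Z_l$ are real. For large $\omega$ we also have $Z_l>0$, $\xi_{ll}<0$ and $\xi_{lm}\ne0$ there.

Choose complex numbers $z_l$ with $|z_l|^2=Z_l$. Starting from the root, choose their arguments so that
\[
J_{lm}:=-\epsilon_l\epsilon_m\,\omega^2\,\xi_{lm}/(\bar z_lz_m)
\]
is positive whenever $l$ is the parent of $m$. Then $J_{ml}=\overline{J_{lm}}>0$, and $J_{ll}>0$ on loops. Dividing the definition of $Z_l$ by $\bar z_l$ gives
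\[
z_l=\sum_{m\sim l}\frac{\epsilon_mJ_{lm}\,z_m}{(i\omega+a_{lm})(i\omega+b_{lm})} .
\]
By rescaling the weights we may assume that $S_l$ has slope $1$ near some point $\bar u_l$. Choose the inputs so that $(\bar u_l)$ is an equilibrium. Then $u_l=\bar u_l+\delta\re(z_le^{i\omega t})$ defines a solution of \eqref{eq:tree} for small $\delta>0$.
\end{proof}

\subsection{Application to classical architectures}

\paragraph{Columns with several types of interneurons}
Let the pyramidal cells be the center of a star without loops, with at least one excitatory and one inhibitory branch. The extreme rays of $\K$ are spanned by the vectors $\mathbf 1_e$ and $\mathbf 1_e-\mathbf 1_{e'}$, where $e$ is an excitatory branch and $e'$ an inhibitory one. There is thus a ceiling if every inhibitory branch has a smaller total rate than every excitatory branch. There is none if some inhibitory branch has a larger total rate than some excitatory branch.

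In Jansen and Rit's model the total rates are $2+2d$ for inhibition and $4$ for excitation. The borderline case $d=1$ is settled by proposition \ref{prop:first}.

\paragraph{Recurrent inhibition}
Suppose that an inhibitory population carries a loop $e'$, and that some edge $e$ joins two excitatory populations. Both $\mathbf 1_e$ and $-\mathbf 1_{e'}$ belong to $\K$, so there is no ceiling, whatever the time constants. This applies when recurrent inhibition, one of the ingredients of \cite{moran}, is added to Jansen and Rit's column.

\paragraph{Alternating circuits}
Suppose that every edge joins an excitatory and an inhibitory population, and that only excitatory populations carry loops. Adding the inequalities that define $\K$ shows that $\K=\{0\}$. Such a circuit has a ceiling for all time constants.

\section{Conclusion}
With constant input and standard time constants, no change of connectivity, gain or excitability gives Jansen and Rit's model a periodic rhythm in the gamma band. To obtain one, the kinetics or the architecture must be changed. Fast inhibition and recurrent inhibition, two modifications adopted in the literature, both remove the ceiling, and theorem \ref{thm:tree} accounts for both by the same criterion.

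Several questions remain open. Theorems \ref{thm:gamma} and \ref{thm:delay} place the exact ceiling of the standard model between $11.25$ and $30$ Hz, and we do not know whether beta cycles exist. We have not determined the stability of the fast cycles of theorems \ref{thm:delay} and \ref{thm:tree}. The full model of Wendling and Chauvel is not a tree circuit, because its slow interneurons project to the fast ones. Finally, inputs that vary in time are outside our setting. This includes the noise-driven fluctuations around a stable focus by which Touboul and Faugeras \cite{touboul-faugeras} explain some of the fast activity seen in simulations.

\appendix
\section{A band-limited minorant}
The function used in theorem \ref{thm:spectrum} is derived from the extremal minorant of the truncated exponential, due to Graham and Vaaler \cite{graham-vaaler}. We include a proof of the error formula for that minorant, since we need to differentiate it.

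\begin{lemma}\label{lem:minorant}
Let $T>0$, $L>\Theta_1(T)$ and $k(t)=(L-t)e^{-t}\mathbf 1_{t>0}$. There is an integrable function $\ell$ such that $\ell<k$ outside $T\mathbb Z$ and $\int\ell>0$, and whose Fourier transform vanishes for $|\omega|\ge2\pi/T$.
\end{lemma}

\begin{proof}
For $\lambda>0$ let $E(\lambda)=\lambda/(e^\lambda-1)$, and extend $E$ to $\R$ by the same formula. Put
\[
U_\lambda(x)=\sum_{n\ge1}e^{-\lambda n}\Big(\frac1{(x-n)^2}-\frac\lambda{x-n}\Big),\qquad
\ell_\lambda(x)=\frac{\sin^2\pi x}{\pi^2}\Big(U_\lambda(x)+\frac{E(\lambda)}x\Big).
\]
We claim that for $x\neq0$, with $\varepsilon=\operatorname{sign}x$,
\begin{equation}\label{eq:GV}
e^{-\lambda x}\mathbf 1_{x>0}-\ell_\lambda(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-|x|r}\,\varepsilon\big(E(\lambda-\varepsilon r)-E(\lambda)\big)\,dr .
\end{equation}
For $x<0$, write the $n$-th term of $U_\lambda$ as $\int_0^\infty(r+\lambda)e^{xr-n(r+\lambda)}dr$ and sum over $n$. For $x>0$, consider
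\[
\frac{\pi^2e^{-\lambda x}}{\sin^2\pi x}-U_\lambda(x)\qquad\text{and}\qquad\int_0^\infty e^{-xr}E(\lambda-r)\,dr .
\]
Both functions are holomorphic for $\re x>0$ and satisfy
\[
W(x)-e^\lambda W(x+1)=x^{-2}-\lambda x^{-1}.
\]
Both tend to $0$ as $|\im x|\to\infty$, uniformly for $1\le\re x\le2$. Their difference, multiplied by $e^{\lambda x}$, thus extends to a periodic entire function tending to $0$ as $|\im x|\to\infty$. It vanishes by Liouville's theorem, which proves \eqref{eq:GV}.

Apply the operator $L+T\partial_\lambda$ to \eqref{eq:GV}, and set $\lambda=T$ and $x=t/T$. The truncated exponential becomes $k(t)$, and we call $\ell(t)$ the image of $\ell_\lambda(x)$. On the right-hand side $E$ is replaced by
\[
LE+TE'=E\,(L-T\psi),\qquad\psi(u)=\frac12+\frac12\Big(\coth\frac u2-\frac2u\Big).
\]
On $\R$ the function $\psi$ increases from $0$ to $1$, and $E$ is positive and strictly decreasing. Since $L>T$, the product $E\,(L-T\psi)$ is strictly decreasing. Hence $\ell<k$ outside $T\mathbb Z$.

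Finally, $E(\lambda)=\lambda\sum_{n\ge1}e^{-\lambda n}$, so
\[
\ell(Tx)=\sum_{n\ge1}\Big[k(nT)\,\frac{\sin^2\pi x}{\pi^2(x-n)^2}+Tk'(nT)\,\frac{\sin^2\pi x}{\pi^2}\Big(\frac1{x-n}-\frac1x\Big)\Big].
\]
The two functions of $x$ in the bracket have $L^1$ norms $1$ and $O(n)$, so the series converges in $L^1$. Their Fourier transforms vanish outside $(-2\pi,2\pi)$, and their integrals are $1$ and $0$. This gives the required support of the Fourier transform of $\ell$, and
\[
\int\ell=T\sum_{n\ge1}k(nT)=\frac{T\,(L-\Theta_1(T))}{e^T-1}>0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{brunel-wang} N. Brunel and X.-J. Wang. What determines the frequency of fast network oscillations with irregular neural discharges? I. Synaptic dynamics and excitation-inhibition balance. \emph{J. Neurophysiol.}, 90:415--430, 2003.
\bibitem{david-friston} O. David and K. J. Friston. A neural mass model for MEG/EEG: coupling and neuronal dynamics. \emph{NeuroImage}, 20:1743--1755, 2003.
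\bibitem{garber} E. D. Garber. Frequency criteria for the absence of periodic modes. \emph{Automation and Remote Control}, 28(11), 1967.
\bibitem{graham-vaaler} S. W. Graham and J. D. Vaaler. A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.}, 265:283--302, 1981.
\bibitem{grimbert-faugeras} F. Grimbert and O. Faugeras. Bifurcation analysis of Jansen's neural mass model. \emph{Neural Computation}, 18:3052--3068, 2006.
\bibitem{jansen-rit} B. H. Jansen and V. G. Rit. Electroencephalogram and visual evoked potential generation in a mathematical model of coupled cortical columns. \emph{Biological Cybernetics}, 73:357--366, 1995.
\bibitem{leonov} G. A. Leonov, I. M. Burkin and A. I. Shepeljavyi. \emph{Frequency Methods in Oscillation Theory}. Kluwer, 1996.
\bibitem{mahdi} H. Mahdi, J. Sieber and K. Tsaneva-Atanasova. Alpha-delta transitions in cortical rhythms as grazing bifurcations. arXiv:2411.16449, 2024.
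\bibitem{moran} R. J. Moran, S. J. Kiebel, K. E. Stephan, R. B. Reilly, J. Daunizeau and K. J. Friston. A neural mass model of spectral responses in electrophysiology. \emph{NeuroImage}, 37:706--720, 2007.
\bibitem{oshea} R. P. O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. \emph{IEEE Trans. Automatic Control}, 12:725--731, 1967.
\bibitem{parker-goluskin} J. P. Parker and D. Goluskin. Computation of minimal periods for ordinary differential equations. arXiv:2510.13650, 2025.
\bibitem{spiegler} A. Spiegler, S. J. Kiebel, F. M. Atay and T. R. Kn\"osche. Bifurcation analysis of neural mass models: impact of extrinsic inputs and dendritic time constants. \emph{NeuroImage}, 52:1041--1058, 2010.
\bibitem{touboul-faugeras} J. Touboul and O. Faugeras. Codimension two bifurcations and rythms in neural mass models. arXiv:0907.2718, 2009.
\bibitem{wendling} F. Wendling, F. Bartolomei, J. J. Bellanger and P. Chauvel. Epileptic fast activity can be explained by a model of impaired GABAergic dendritic inhibition. \emph{Eur. J. Neurosci.}, 15:1499--1508, 2002.
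\bibitem{yorke} J. A. Yorke. Periods of periodic solutions and the Lipschitz constant. \emph{Proc. Amer. Math. Soc.}, 22:509--512, 1969.
\bibitem{zames-falb} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6:89--108, 1968.
\end{thebibliography}

\end{document}
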